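# One Item Corrects the Normal Lower Confidence Bound for Nonnegative Sums in Bottom-$k$ Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A bottom-$k$ sketch of a weighted set gives an unbiased estimate $\hat H$ of the sum of any numeric attribute over any subpopulation, and a variance estimate $\hat V$. The usual justification of the normal confidence bounds $\hat H\pm z\sqrt{\hat V}$ is asymptotic. We prove that the lower bound is valid for every $k$, at every confidence level of at least $1/2$, once the largest term of $\hat H$ is subtracted. This holds for all weights, all nonnegative attributes, and all continuous rank distributions whose support starts at zero. It covers priority sampling and weighted sampling without replacement.

When items are sampled independently, we also prove an upper bound whose correction, at a fixed confidence level, is a constant multiple of a known bound on the terms. For bottom-$k$ sketches the two directions differ. With priority ranks and an attribute between zero and the weight, valid upper bounds can require a correction of order $k^{1/4}$ items. We give an explicit upper bound whose correction is of order $(k\ln k)^{1/4}$ in probability.

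## 1 Introduction

Weighted samples are used to answer queries that were not known when the data was summarized. A router, for example, samples flow records according to their byte counts. An analyst later asks for the bytes of one application, the packets sent to one network, or the charges owed by one customer. Each query is the sum of a nonnegative attribute over a subpopulation. Only in the first query is the attribute the sampling weight.

A *bottom-$k$ sketch* gives each item an independent random rank and keeps the $k$ items of smallest rank. Weighted sampling without replacement (WS) and priority sampling (PRI) [4] are two choices of rank distribution. Cohen and Kaplan [3] showed that one estimator serves all such sketches. Their *rank conditioning* estimator treats the $(k+1)$st rank as a fixed threshold and applies the Horvitz–Thompson formula [8].

Their confidence bounds are more specialized. For WS sketches they obtain exact bounds, which rely on exponential ranks and concern the sampling weight. For PRI sketches they examine the bounds of Thorup [15] and identify three causes of looseness: Chernoff's inequality, a worst-case assumption on the item weights, and the failure to use the sampled weights. The normal approximation [11] avoids these losses, but gives no guarantee on a given finite input.

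We show that for lower bounds the guarantee costs one item. Let $S$ be the sketch, let $a(i)$ be the adjusted value of item $i$, and let $z$ be the $(1-\delta)$-quantile of the standard normal distribution, where $\delta\le1/2$. For continuous ranks whose support starts at zero, and any nonnegative attribute with sum $H$,

$$
\Pr\Big\{H\ \ge\ \hat H-\max_{i\in S}a(i)-z\sqrt{\hat V}\Big\}\ \ge\ 1-\delta. \tag{1}
$$

There is no assumption on $k$, on the skew of the weights, or on the size of unseen values. For PRI sketches and an attribute that is at most the weight, the maximum can be replaced by $1/\tau$, where $\tau$ is the $(k+1)$st rank. Dominant items then cost nothing.

As an example, suppose a PRI sketch contains 100 members of a subpopulation, each of weight $0.75/\tau$. The estimate is $100/\tau$. The 95% Chernoff lower bound reviewed in [3] is about $77.5/\tau$. Ours is about $90.8/\tau$.

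Finite-sample intervals that are asymptotically as short as the normal interval are known in other models. For independent observations, Vlassis and Thomas [17] proved the validity of Gaffke's test [6], and Ming et al. [10] proved the efficiency of the resulting interval. Martinez-Taboada and Ramdas [9] obtain efficient intervals by betting, and also consider uniform sampling without replacement. For unequal probabilities there are exponential inequalities [2] and betting confidence sequences [14]. Shekhar and Ramdas [13] list weighted sampling as an open extension of their intervals. We know of no published finite-sample bound for general attributes in bottom-$k$ sketches that retains the normal term $z\sqrt{\hat V}$.

**Overview.** Section 2 gives definitions. Section 3 treats independent sampling, in both directions. We construct a test from integrals that generalize the density used in [3] for the total weight of a WS sketch. Its validity follows from the Margulis–Russo formula [12]. The closest technique we know is that of Zhu and Duchi [18], who validate tests of a mean by a leave-one-out argument.

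Section 4 proves (1). An item that enters a bottom-$k$ sketch evicts another, so the monotonicity used in Section 3 is lost. We show that evictions act on the likelihood ratio as a martingale, and that Jensen's inequality gives their contribution the favorable sign.

Section 5 shows that upper bounds behave differently, and determines the worst-case correction for PRI sketches up to a factor $(\ln k)^{1/4}$. Section 6 uses the total weight.

## 2 Preliminaries

Let $(I,w)$ be a finite set with positive weights. An *attribute* is a function $h:I\to\mathbb R$. We write $h(T)=\sum_{i\in T}h(i)$ and $H=h(I)$. To select a subpopulation $J$, set $h=0$ outside $J$. Throughout, $0<\delta\le1/2$, $z=\Phi^{-1}(1-\delta)$, and $x^+=\max\{x,0\}$.

Items have independent ranks $r(i)$, whose distributions are determined by their weights. Let $p_i(t)=\Pr\{r(i)<t\}$ and $q_i(t)=1-p_i(t)$. We always assume that $p_i$ is continuous, $p_i(0)=0$, and $p_i(t)>0$ for $t>0$.

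The *threshold sketch* at $t$ is $S_t=\{i:r(i)<t\}$, stored with the weights, attributes and ranks of its items. The adjusted values, the estimate, and the variance estimate are

$$
a_t(i)=\frac{h(i)}{p_i(t)},\qquad \hat H_t=\sum_{i\in S_t}a_t(i),\qquad \hat V_t=\sum_{i\in S_t}q_i(t)\,a_t(i)^2 .
$$

Let $r_j$ be the $j$th smallest rank and let $1\le k<|I|$. The *bottom-$k$ sketch* consists of $\tau=r_{k+1}$ and $S=S_\tau$. It determines $S_t$ for all $t\le\tau$. We omit the subscript $t$ when it is the threshold of the sketch.

**PRI and WS sketches.** PRI ranks have $p_i(t)=\min\{1,w(i)t\}$, and WS ranks have $p_i(t)=1-e^{-w(i)t}$. Some of our results use the following property.

**Definition 2.1.** Ranks are *$\kappa$-regular* if $p_i(t)=G(w(i)t)$, where $\min\{1,x/\kappa\}\le G(x)\le x$ and $x\sqrt{1-G(x)}/G(x)$ is nonincreasing.

For such ranks,

$$
p_i(t)<1\quad\Longrightarrow\quad w(i)/p_i(t)\le\kappa/t. \tag{2}
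$$

PRI ranks are $1$-regular. WS ranks are close to regular ones.

**Lemma 2.2.** *Let $\kappa\ge3$. Put $G(x)=1-e^{-x}$ for $x\le\kappa-1$, and $G(x)=1-e^{1-\kappa}(\kappa-x)^+$ otherwise. These ranks are $\kappa$-regular. Their bottom-$k$ sketch can be coupled to equal the WS sketch with probability at least $1-(k+1)e^{1-\kappa}$.*

*Proof.* The function $G$ is concave, with $G'(0)=1$ and $G(\kappa)=1$. This gives the bounds on $G$. Monotonicity holds because $x/(2\sinh(x/2))$ decreases, and $x\sqrt{\kappa-x}$ decreases on $[\kappa-1,\kappa]$.

Couple the two ranks of each item by their quantiles. They are equal unless both exceed $(\kappa-1)/w(i)$. With the stated probability, none of the $k+1$ heaviest items exceeds this value. Every item whose ranks differ then comes after these $k+1$ items in both orders. ∎

A bound for $\kappa$-regular ranks therefore applies to a WS sketch, with probabilities computed from $G$. Taking $\kappa=\max\{3,1+\ln((k+1)/\eta)\}$ adds at most $\eta$ to its error probability.

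## 3 Confidence bounds for threshold sketches

In this section $S$ contains each item independently, with an arbitrary probability $p_i=1-q_i>0$.

### 3.1 An integral test

Fix $b\in(0,\infty]$ such that $e^{sh(i)}>q_i$ for all $i$ and all $0\le s<b$. For nonnegative attributes we take $b=\infty$. Define

$$
\langle F\rangle=\delta\int_0^bF(s)\,ds-(1-\delta)\int_{-\infty}^0F(s)\,ds .
$$

A nonnegative function $F$ is *right-heavy* if the second integral is finite and $\langle F\rangle\ge0$. Sums and positive multiples of right-heavy functions are right-heavy.

Write $F\succeq F_0$ if $F\ge F_0$ on $(0,b)$ and $F\le F_0$ on $(-\infty,0)$. Among nonnegative functions, this relation is preserved by products. If $F_0$ is right-heavy and $F\succeq F_0$ is nonnegative, then $F$ is right-heavy.

For a candidate value $x$ of the sum and a set $T\subseteq I$, let

$$
g_i(s)=\frac{(e^{sh(i)}-q_i)^+}{p_i},\qquad \chi_i(s)=\mathbf 1\{e^{sh(i)}>q_i\},\qquad M_T(s)=e^{-sx}\prod_{i\in T}g_i(s).
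$$

We say that $T$ *rejects* $x$ if $M_T$ is right-heavy, and so is $\chi_jM_{T\setminus j}$ for every $j\in T$ with $h(j)>0$ and $p_j<1$.

**Lemma 3.1.** $\Pr\{S\text{ rejects }H\}\le\delta$.

*Proof.* Take $x=H$. An item with $p_i=1$ has $g_i=e^{sh(i)}$, which cancels its share of $e^{-sH}$. An item with $h(i)=0$ has $g_i=1$. We may delete both kinds.

Let $U$ be the family of sets that reject $H$. If $h(i)>0$ then $g_i\succeq1$ and $\chi_i\succeq1$. If $h(i)<0$ then $1\succeq g_i$. Hence $U$ is closed under adding positive items and under removing negative items.

Let $P_s$ include each item independently with probability $(1-q_ie^{-sh(i)})^+=p_ie^{-sh(i)}g_i(s)$. The probability of excluding $i$ is at most $q_ie^{-sh(i)}$, with equality for $0\le s<b$. Thus, as functions of $s$,

$$
P_s(T)\succeq P_0(T)M_T(s). \tag{3}
$$

Put $\varphi(s)=P_s(U)$. This function is continuous, and outside finitely many points the product rule gives

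$$
\varphi'(s)=\sum_j\sum_{T\not\ni j}h(j)\big(\mathbf 1_U(T\cup j)-\mathbf 1_U(T)\big)\chi_j(s)P_s(T).
$$

All terms are nonnegative. In a nonzero term with $h(j)>0$ we have $T\cup j\in U$, so $\chi_jM_T$ is right-heavy. In a nonzero term with $h(j)<0$ we have $T\in U$, and $\chi_j=1$ on $(-\infty,b)$. By (3), every term is right-heavy. Therefore

$$
(1-\delta)\big(\varphi(0)-\varphi(-\infty)\big)\le\delta\big(1-\varphi(0)\big).
$$

As $s\to-\infty$, $P_s$ concentrates on the set $N$ of negative items. For $s<0$ and $i\in N$ we have $g_i(s)\ge e^{sh(i)}$, so $M_N(s)\ge1$. Hence $N\notin U$ and $\varphi(-\infty)=0$. It follows that $\varphi(0)\le\delta$. ∎

The test agrees with exact tests in two special cases. Take $n$ items with $h=1$ and a common probability $p<1$. The substitution $y=1-qe^{-s}$ shows that $T$ rejects $n$ exactly when $\Pr\{\mathrm{Bin}(n,p)\ge|T|\}\le\delta$. For WS ranks, take $h=-w$, $b=t$ and $y=t-s$. Then $M_T$ is proportional to $e^{-w(I\setminus T)y}\prod_{i\in T}(1-e^{-w(i)y})$, the density used in [3].

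### 3.2 Bounds in closed form

Define

$$
\Delta_z(V,c)=z\sqrt{V+c^2}+(1+z^2/2)\,c .
$$

In particular, $\Delta_z(V,0)=z\sqrt V$.

**Lemma 3.2.** *Let $c\ge0$ and $b=1/c$. Suppose $a(i)\ge-c$ for every $i\in T$ with $p_i<1$. Put $D=\sum_{i\in T}a(i)-x$ and $V=\sum_{i\in T}q_ia(i)^2$. If $D>\Delta_z(V,c)$, then $M_T$ is right-heavy.*

*Proof.* Define $\psi$ on $(-\infty,b)$ by $\psi(0)=0$ and $\psi'(s)=s/(1-cs)$. We first show, dropping the item index, that

$$
g(s)\succeq\exp\big(as-qa^2\psi(s)\big). \tag{4}
$$

Equality holds if $p=1$ or $h=0$. Otherwise, put $y=(e^{sh}-1)/p$. Wherever $g>0$, we have $(\ln g)'=a-qa\,y/(1+y)$.

If $h>0$, then $y/(1+y)=1-p/(e^{sh}-q)$ is concave in $s$, so it is at most its tangent $as$. If $h<0$, then $y\ge as>-1$, so $ay/(1+y)\le a^2s/(1+as)$. Since $s/(1-cs)$ is nondecreasing in $c$, both cases give

$$
(\ln g)'\ge a-qa^2\psi'(s).
$$

Integrating from zero proves (4) where $g>0$. On $(-\infty,b)$, $g$ can vanish only at negative $s$, where the required inequality is trivial.

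Multiplying over $T$ gives $M_T\succeq F:=\exp(Ds-V\psi(s))$. If $c=0$ and $V>0$, then $F$ is proportional to a normal density with mass $\Phi(-D/\sqrt V)\le\delta$ on the negative axis. If $c=V=0$, then $F=e^{Ds}$ with $D>0$. In both cases $F$ is right-heavy.

Suppose $c>0$. Let $\alpha=1+V/c^2$ and $\mu=D/c+V/c^2$. The substitution $y=\mu(1-cs)$ turns $F$ into a multiple of $y^{\alpha-1}e^{-y}$. So $F$ is right-heavy if $\Pr\{Y>\mu\}\le\delta$, where $Y$ is a gamma variable of shape $\alpha$. Our hypothesis says that $\mu>y_0:=\alpha+z\sqrt\alpha+z^2/2$.

We finish with the signed-root comparison of [7]. Let

$$
\xi(y)=\operatorname{sign}(y-\alpha)\sqrt{2\big(y-\alpha-\alpha\ln(y/\alpha)\big)} .
$$

The density of $\xi(Y)$ is proportional to $e^{-\xi^2/2}\,\xi/(y-\alpha)$. The last factor decreases, because its square equals $\int_0^1 2v\,dv/(\alpha+v(y-\alpha))$. Hence $\Pr\{\xi(Y)>z\}\le\delta$. Finally, $y_0/\alpha\le e^{z/\sqrt\alpha}$ gives $\xi(y_0)\ge z$. ∎

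**Theorem 3.3.** *Let items be sampled independently. Let $c\ge0$ satisfy $h(i)/p_i\ge-c$ for all $i\in I$ with $p_i<1$. Let $a^*$ be the maximum of zero and the adjusted values of the sampled items with $p_i<1$. With probability at least $1-\delta$,*

$$
H\ge\hat H-a^*-\Delta_z(\hat V,c).
$$

*In particular, for $h\ge0$:*

1. *$\hat H-a^*-z\sqrt{\hat V}$ is a $(1-\delta)$-confidence lower bound on $H$.*
2. *If $h(i)/p_i\le c$ whenever $p_i<1$, then $\hat H+\Delta_z(\hat V,c)$ is a $(1-\delta)$-confidence upper bound.*

*Proof.* The choice $b=1/c$ is allowed, since $p_i\le-\ln q_i$. Suppose the displayed inequality fails. Then Lemma 3.2 applies, with $x=H$, to $S$ and to each set $S\setminus j$ in the definition of rejection. Thus $S$ rejects $H$, and Lemma 3.1 applies. Part 1 is the case $c=0$. Part 2 is the statement for $-h$. ∎

The gamma comparison is reminiscent of the intervals of Fay and Feuer [5] for weighted Poisson counts, which use a different gamma distribution.

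The correction $a^*$ cannot be omitted. Take $n$ items with $h=1$ and $q_i=2.8/n$, and let $n\to\infty$. All items are sampled with limiting probability $e^{-2.8}>0.06$. On this event the uncorrected 95% lower bound exceeds $H$, because $2.8>1.645\sqrt{2.8}$.

## 4 Lower confidence bounds for bottom-$k$ sketches

**Theorem 4.1.** *Consider a bottom-$k$ sketch with ranks as in Section 2, and an attribute $h\ge0$.*

1. *$\hat H-\max_{i\in S}a(i)-z\sqrt{\hat V}$ is a $(1-\delta)$-confidence lower bound on $H$.*
2. *If the ranks are $\kappa$-regular and $h\le w$, then so is $\hat H-\kappa/\tau-z\sqrt{\hat V}$.*

Both bounds are computed in $O(k)$ operations.

In this section $b=\infty$ and $x=H$. We write $g_i(s,t)$, $\chi_i(s,t)$ and $M_T(s,t)$ for the functions of Section 3 with probabilities $p_i(t)$. Rejection *at $t$* refers to these functions.

**Lemma 4.2.** *If $h(i)>0$ for all $i$, then $\Pr\{S\text{ rejects }H\text{ at every }t\in(0,\tau]\}\le\delta$.*

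*Proof of Theorem 4.1.* We may assume $h>0$. The general case follows by taking $(1-\varepsilon)h+\varepsilon w$ and letting $\varepsilon\to0$. Fatou's lemma applies because failure is a strict inequality between continuous functions of $h$. It remains to show that failure of either bound implies the event in Lemma 4.2.

Since $g_i=(1+(e^{sh(i)}-1)/p_i)^+$, decreasing $p_i$ increases $g_i$ in the order $\succeq$. If the first bound fails, Lemma 3.2 with $c=0$ shows that $M_S$ and all $M_{S\setminus j}$ are right-heavy at $\tau$. They remain so at every $t\le\tau$.

Suppose the second bound fails. Fix $t\le\tau$ and put $\lambda=\tau/t$. By regularity, for each $i\in S$ there is $\tilde p_i=1-\tilde q_i\in[p_i(t),p_i(\tau)]$ with

$$
\sqrt{\tilde q_i}/\tilde p_i=\lambda\sqrt{q_i(\tau)}/p_i(\tau).
$$

Let $\tilde H$ and $\tilde V$ be the estimates computed from $S$ with these probabilities. Then $\tilde V=\lambda^2\hat V$. Since $\tilde q_i\ge q_i(\tau)$, we also have $\tilde q_i/\tilde p_i\ge\lambda q_i(\tau)/p_i(\tau)$. Therefore

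$$
\tilde H-H=\sum_{i\in S}h(i)\frac{\tilde q_i}{\tilde p_i}-h(I\setminus S)\ \ge\ \lambda(\hat H-H)\ >\ \frac\kappa t+z\sqrt{\tilde V}.
$$

If $j\in S$ and $p_j(t)<1$, then $h(j)/\tilde p_j\le\kappa/t$ by (2). Lemma 3.2 shows that $M_S$, and $M_{S\setminus j}$ for these $j$, are right-heavy with probabilities $\tilde p_i$. They are then right-heavy with the smaller probabilities $p_i(t)$. ∎

The rest of the section proves Lemma 4.2, so we assume $h>0$.

### 4.1 Tilting the ranks

Every $k$-set $T$ rejects $H$ at all sufficiently small $t$. Indeed, fix $i\in T$. Each function in the definition of rejection vanishes for $s\le\ln q_i(t)/h(i)$, and this endpoint tends to zero with $t$. Each is also at most $e^{-sH}$ for $s<0$, and at least $e^{-sH}$ for $s>0$.

For every $k$-set $T$, choose a finite cutoff $\theta(T)>0$ such that $T$ rejects $H$ throughout $(0,\theta(T)]$. It suffices to prove

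$$
\Pr\{\tau\le\theta(S)\}\le\delta. \tag{5}
$$

Lemma 4.2 then follows by increasing the cutoffs to their suprema, since $\tau$ has no atoms.

Let $P_s$ give the items independent ranks with distribution functions

$$
p_i^s(t)=\big(1-q_i(t)e^{-sh(i)}\big)^+,\qquad t\ge0 .
$$

On $(0,\infty)$, this law has density $e^{-sh(i)}\chi_i(s,t)$ with respect to the original law. For $s>0$ it also has an atom at zero. Ties at zero may be broken arbitrarily, because all cutoffs are positive. The symbols $\Pr$ and $\mathrm E$ always refer to $P_0$.

Put $\varphi(s)=P_s\{\tau\le\theta(S)\}$. Every $k$-set $T$ has an item with $q_i(\theta(T))>0$, since otherwise $M_T(s,\theta(T))\ge1$ for all $s<0$. For sufficiently negative $s$, this item has $p_i^s(\theta(T))=0$. Hence $\varphi(s)=0$ for all sufficiently negative $s$.

For $t>0$ define

$$
K_t(s)=M_{S_t}(s,t)\prod_{i\notin S_t}\chi_i(s,r(i)),
$$

$$
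K_t^j(s)=\chi_j(s,t)\,M_{S_t\setminus j}(s,t)\prod_{i\notin S_t\cup j}\chi_i(s,r(i)).
$$

The first is the likelihood ratio of $P_s$ to $P_0$ when we observe the set $S_t$ and the ranks outside it. The second does not depend on $r(j)$.

As in rank conditioning, we now leave out one item $j$. Let $t_j\le t_j'$ be the $k$th and $(k+1)$st smallest ranks in $I\setminus j$, with $t'_j=\infty$ if $|I|=k+1$. Let $T_j$ and $T'_j$ be the sets of the first $k-1$ and the first $k$ items of $I\setminus j$. Put $\theta_j=\theta(T'_j)$, and define the events

$$
A_j=\{t_j\le\theta(T_j\cup j)\},\qquad B_j=\{t_j\le\theta_j\},\qquad C_j=\{t_j\le\theta_j<t'_j\}.
$$

**Lemma 4.3.** *The function $\varphi$ is Lipschitz, and for almost every $s$,*

$$
\varphi'(s)=\sum_jh(j)\,\mathrm E\Big[q_j(t_j)K^j_{t_j}(s)(\mathbf 1_{A_j}-\mathbf 1_{B_j})+q_j(\theta_j)K^j_{\theta_j}(s)\mathbf 1_{C_j}\Big]. \tag{6}
$$

*Proof.* Fix all ranks except $r(j)$. If $j$ enters the sketch, then $(S,\tau)=(T_j\cup j,t_j)$. Otherwise $(S,\tau)=(T'_j,\min\{r(j),t'_j\})$. The conditional probability of $\tau\le\theta(S)$ is therefore

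$$
p_j^s(t_j)(\mathbf 1_{A_j}-\mathbf 1_{B_j})+p_j^s(\theta_j)\mathbf 1_{C_j}+\mathbf 1\{t'_j\le\theta_j\}. \tag{7}
$$

The function $s\mapsto p_j^s(t)$ is $h(j)$-Lipschitz. Apart from at most one point, its derivative is $h(j)q_j(t)e^{-sh(j)}\chi_j(s,t)$.

Change $s$ to $s+\varepsilon$ one item at a time. By (7), $\varphi$ is Lipschitz. Each rank law is continuous in $s$ in total variation. Dominated convergence then shows that $\varphi'$ is, almost everywhere, the sum over $j$ of the $P_s$-expected derivatives of (7).

It remains to change the measure of the items other than $j$. The first term of (7) vanishes if $t_j=0$. Otherwise it depends only on the set $T_j$ and the ranks outside $T_j\cup j$. These data have likelihood ratio

$$
e^{-s(H-h(j))}\prod_{i\in T_j}g_i(s,t_j)\prod_{i\notin T_j\cup j}\chi_i(s,r(i)).
$$

Multiplying by the derivative of $p_j^s(t_j)$ gives $h(j)q_j(t_j)K^j_{t_j}(s)$.

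For the second term, split according to the value $T$ of $T'_j$. The event $C_j\cap\{T'_j=T\}$ says that $T$ is exactly the set of items of $I\setminus j$ with rank at most $\theta(T)$. The same calculation applies at this fixed threshold. ∎

### 4.2 Evictions

The negative terms in (6) come from evictions. The next two lemmas control them. Let $\mathcal F$ be the information consisting of the set $S$ and all ranks outside $S$. Put

$$
\ell=h(I\setminus S)>0,\qquad d_j=h(j)\,q_j(\tau)/p_j(\tau)\quad(j\in S).
$$

Almost surely, $K_\tau$ is integrable. It decays like $e^{-s\ell}$ on the right, and the factor $\chi_i$ of an unsampled item bounds its support on the left.

**Lemma 4.4.** *On the event $\tau>\theta(S)$, let $\rho=\max\{r_k,\theta(S)\}$. For every $j\notin S$,*

$$
\mathrm E\big[\langle K^j_\rho\rangle^+\mid\mathcal F\big]\ge\langle K_\tau\rangle^+ .
$$

*Proof.* Given $\mathcal F$, the ranks in $S$ are independent and conditioned to be below $\tau$. Fix $s$, and write $\theta=\theta(S)$ and $f_i(t)=(e^{sh(i)}-q_i(t))^+$. Either $r_k\le\theta$, or some $i\in S$ has the largest rank $t\in(\theta,\tau)$. Hence

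$$
\mathrm E[K_\rho(s)\mid\mathcal F]=\frac{e^{-sH}\prod_{i\notin S}\chi_i(s,r(i))}{\prod_{i\in S}p_i(\tau)}\left[\prod_{i\in S}f_i(\theta)+\sum_{i\in S}\int_\theta^\tau\chi_i(s,t)\prod_{l\in S\setminus i}f_l(t)\,dp_i(t)\right].
$$

Since $df_i=\chi_i\,dp_i$, the bracket equals $\prod_{i\in S}f_i(\tau)$. So the conditional expectation is $K_\tau(s)$.

The function $\chi_j(s,t)$ is nondecreasing in $t$, so $K^j_\rho=\chi_j(\cdot,\rho)K_\rho\succeq K_\rho$. Integrate in $s$ and apply Jensen's inequality. ∎

**Lemma 4.5.** *Almost surely,*

$$
\sum_{j\in S,\ d_j>0}d_j\langle K^j_\tau\rangle^+\le\ell\,\langle K_\tau\rangle^+ .
$$

*Proof.* Write $F=K_\tau$. Let $J$ be the set of indices that contribute a positive term on the left. We may assume that $J$ is nonempty. For $j\in J$ we have $F=g_jK^j_\tau\succeq K^j_\tau$, so $\langle F\rangle>0$.

On $\{F>0\}$ define $R(s)=\sum_{j\in J}d_j/g_j(s,\tau)$. Each $K^j_\tau$ vanishes where $F$ does, so the left side is $\langle RF\rangle$. We must show that $\langle(\ell-R)F\rangle\ge0$. Note that $R$ is decreasing.

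If $R(0)\le\ell$, then $(\ell-R)F\succeq(\ell-R(0))F$, which suffices.

If $R(0)>\ell$, then $(\ell-R)F\le0$ on the negative axis. On the positive axis $F=M_S$, and the identity $g_j'=h(j)g_j+d_j$ gives

$$
F'=\Big(\sum_{j\in S}\frac{d_j}{g_j}-\ell\Big)F\ge(R-\ell)F .
$$

Thus $\int_0^\infty(\ell-R)F\,ds\ge F(0)-F(\infty)=1$. Both halves of the axis contribute nonnegatively to $\langle(\ell-R)F\rangle$. ∎

*Proof of Lemma 4.2.* Apply $\langle\cdot\rangle$ to (6). Whenever its coefficient $q_j$ is nonzero, each function there is almost surely right-heavy on the event that multiplies it:

- On $A_j$, the set $T_j\cup j$ rejects $H$ at $t_j$, and $K^j_{t_j}\succeq\chi_jM_{T_j}$.
- On $B_j$, let $i$ be the item of rank $t_j$. Almost surely $p_i(t_j)<1$. The set $T_j\cup i$ rejects $H$ at $t_j$, and $K^j_{t_j}\succeq\chi_iM_{T_j}$.
- On $C_j$, the set $T'_j$ rejects $H$ at $\theta_j$, and $K^j_{\theta_j}\succeq M_{T'_j}$.

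For $s>0$, the change of measure in Lemma 4.3 bounds both $\mathrm E[K^j_{t_j}(s)]$ and $\mathrm E[K^j_{\theta_j}(s)\mathbf 1_{C_j}]$ by $e^{-sh(j)}$. So the integrals over the positive axis have finite expectation. On the three events, right-heaviness gives the same for the negative axis.

We may therefore exchange integration and expectation, and replace each $\langle K\rangle$ by $\langle K\rangle^+$. Using $\mathbf 1_{A_j}-\mathbf 1_{B_j}=\mathbf 1_{B_j^c}-\mathbf 1_{A_j^c}$, we obtain

$$
\langle\varphi'\rangle=\sum_jh(j)\,\mathrm E\Big[q_j(t_j)\langle K^j_{t_j}\rangle^+\mathbf 1_{B_j^c}+q_j(\theta_j)\langle K^j_{\theta_j}\rangle^+\mathbf 1_{C_j}-q_j(t_j)\langle K^j_{t_j}\rangle^+\mathbf 1_{A_j^c}\Big].
$$

Each coefficient can be read as a conditional probability over $r(j)$:

- $q_j(t_j)\mathbf 1_{B_j^c}$ is the probability that $j\notin S$ and $\theta(S)<r_k$. On this event $t_j=\rho$.
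- $q_j(\theta_j)\mathbf 1_{C_j}$ is the probability that $j\notin S$ and $r_k\le\theta(S)<\tau$. On this event $\theta_j=\rho$.
- $q_j(t_j)\mathbf 1_{A_j^c}$ is $q_j(t_j)/p_j(t_j)$ times the probability that $j\in S$ and $\theta(S)<\tau$. On this event $t_j=\tau$.

Consequently,

$$
\langle\varphi'\rangle=\mathrm E\Big[\mathbf 1\{\tau>\theta(S)\}\Big(\sum_{j\notin S}h(j)\langle K^j_\rho\rangle^+-\sum_{j\in S}d_j\langle K^j_\tau\rangle^+\Big)\Big].
$$

By Lemma 4.4, the first sum has conditional expectation at least $\ell\langle K_\tau\rangle^+$. By Lemma 4.5, the second sum is at most this quantity. Hence

$$
0\le\langle\varphi'\rangle\le\delta\big(1-\varphi(0)\big)-(1-\delta)\varphi(0)=\delta-\varphi(0),
$$

which is (5). ∎

## 5 Upper confidence bounds for bottom-$k$ sketches

Treating the threshold as fixed is legitimate for many unbiased estimators [3, 16], and Section 4 extends this to lower confidence bounds. It does not extend to upper bounds.

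We measure corrections in units of $u$, the weight that remains after deleting the $\lfloor k/2\rfloor$ heaviest items, divided by $k$. In particular $u\le w(I)/k$.

### 5.1 A necessary correction for PRI sketches

The example has two groups of items. The first determines the threshold. If it does not already make the normal bound fail, it lowers the threshold enough to make the second group uncertain. The bound then has a second chance to fail.

**Theorem 5.1.** *For every $\delta\in(0,1/2]$ there is $\gamma>0$ with the following property. For all large even $k$ there is an input with weights in $[1,2]$, $u=1$ and $0\le h\le w$, whose PRI sketch satisfies*

$$
\Pr\big\{H>\hat H+z\sqrt{\hat V}+\gamma^2k^{1/4}\big\}\ge4\delta/3 .
$$

*On this input, every $(1-\delta)$-confidence upper bound exceeds the normal bound by at least $\gamma^2k^{1/4}$ with probability at least $\delta/3$.*

*Proof.* Let $t_*=1/2+z/(2\sqrt k)$. The first group has $k$ items with $w=1$ and $h=\gamma k^{-1/4}$. The second has $k/2$ items with $w=1/t_*$ and $h=1$.

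Let $N(t)$ count the ranks below $t$ in the first group, and put $Z_k=(k-2N(1/2))/\sqrt k$. By Donsker's theorem,

$$
N(t)=kt-\sqrt k\,Z_k/2+o_P(\sqrt k)
$$

uniformly for $t=1/2+O(k^{-1/2})$.

For $x\ge0$, let $Y(x)$ count the ranks in the second group that are at least $t_*-x/\sqrt k$. Its mean is $x\sqrt k\,(1+o(1))$. The uniform tail empirical process $W_k(x)=k^{-1/4}(Y(x)-\mathrm EY(x))$ converges on bounded intervals to standard Brownian motion. It is independent of $Z_k$.

At $t=t_*-x/\sqrt k$ we obtain, uniformly for bounded real $x$,

$$
\frac{|S_t|-k}{\sqrt k}=\frac{z-Z_k}{2}-x-x^++o_P(1).
$$

Since $|S_t|$ is monotone, $X_k=\sqrt k\,(t_*-\tau)$ is bounded in probability, and $X_k^+=(z-Z_k)^+/4+o_P(1)$. Adding the contributions of the two groups gives

$$
k^{-1/4}(H-\hat H)=\gamma Z_k+W_k(X_k^+)+o_P(1),\qquad k^{-1/2}\hat V=\gamma^2+X_k^++o_P(1).
$$

Thus $k^{-1/4}(H-\hat H-z\sqrt{\hat V})$ converges in distribution to

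$$
\zeta_\gamma=\gamma Z+\sqrt X\,Z'-z\sqrt{\gamma^2+X},\qquad X=(z-Z)^+/4,
$$

where $Z,Z'$ are independent standard normal variables.

On $\{Z>z\}$, the inequality $\zeta_\gamma>\gamma^2$ means $Z>z+\gamma$. On $\{Z<z\}$, $\zeta_\gamma$ tends to $\sqrt X(Z'-z)$ as $\gamma\to0$. Therefore

$$
\lim_{\gamma\to0}\Pr\{\zeta_\gamma>\gamma^2\}=\delta+(1-\delta)\delta\ge3\delta/2 .
$$

Fix $\gamma$ for which this probability exceeds $4\delta/3$, and let $k\to\infty$. The last claim follows because a valid upper bound is below $H$ with probability at most $\delta$. ∎

### 5.2 A nearly matching bound

We apply Theorem 3.3 at a deterministic threshold. This threshold is unknown, so we take the worst case over a confidence interval for it, as in [1].

Let $m=\lceil\sqrt{2k\ln(2k/\delta)}\,\rceil$ and $z'=\Phi^{-1}(1-\delta+\delta/k)$. For $k>2m$ define

$$
e_t=\frac\kappa t+\Delta_{z'}\Big(\hat V_t,\frac\kappa t\Big),\qquad
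\underline H=\inf_{r_{k-2m}\le t\le\tau}(\hat H_t-e_t),\qquad
\overline H=\sup_{r_{k-2m}\le t\le\tau}(\hat H_t+e_t).
$$

**Theorem 5.2.** *Suppose the ranks are $\kappa$-regular, $|h|\le w$, and $k>2m$. Then $\underline H$ and $\overline H$ are $(1-\delta)$-confidence lower and upper bounds on $H$. For fixed $\delta$ and $k\to\infty$, they differ from $\hat H-z\sqrt{\hat V}$ and $\hat H+z\sqrt{\hat V}$, respectively, by*

$$
O_P\big(\kappa u\,(k\ln k)^{1/4}\big),
$$

*uniformly over all inputs.*

*Proof.* Let $\mu(t)=\sum_ip_i(t)$, and choose $t_0$ with $\mu(t_0)=k-m$. By Chernoff's inequalities, $k-2m<|S_{t_0}|<k$ except with probability at most $2e^{-m^2/(2k)}\le\delta/k$. When these inequalities hold, $t_0\in[r_{k-2m},\tau]$. By (2) and Theorem 3.3, applied to $h$ and to $-h$, each of the bounds $\hat H_{t_0}\mp e_{t_0}$ fails with probability at most $\delta-\delta/k$. This proves validity.

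For the second claim, assume $k\ge12m$. Choose $t_-$ and $t_+$ with $\mu(t_-)=k-3m$ and $\mu(t_+)=\min\{|I|,k+m\}$. By Chernoff's inequalities, $[r_{k-2m},\tau]\subseteq[t_-,t_+]$ with probability tending to one. Since $\mu(t_-)\le k/2+kut_-$, we have $c:=\kappa/t_-\le4\kappa u$.

Write $p_i^\pm=p_i(t_\pm)$, so that $\sum_i(p_i^+-p_i^-)\le4m$. Items with $p_i^-=1$ make a constant contribution on $[t_-,t_+]$. All others satisfy $|h(i)|/p_i^-\le c$.

As $t$ decreases, $\hat H_t$ is a martingale, and

$$
\mathrm E(\hat H_{t_-}-\hat H_{t_+})^2=\sum_ih(i)^2\Big(\frac1{p_i^-}-\frac1{p_i^+}\Big)\le4mc^2 .
$$

By Doob's inequality, $\hat H_t$ varies by $O_P(c\sqrt m)$ on $[t_-,t_+]$.

Let $v_i(t)=h(i)^2q_i(t)/p_i(t)^2$, which is nonincreasing in $t$. On the same interval,

$$
|\hat V_t-\hat V_{t_-}|\le\sum_{i\in S_{t_+}\setminus S_{t_-}}v_i(t_-)+\sum_{i\in S_{t_-}}\big(v_i(t_-)-v_i(t_+)\big).
$$

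The derivative of $(1-p)/p^2$ has absolute value at most $2/p^3$. So the right side has expectation at most $3c^2\sum_i(p_i^+-p_i^-)\le12mc^2$. Hence $\sqrt{\hat V_t}$ also varies by $O_P(c\sqrt m)$.

Finally, $z'-z=O(1/k)$, and $\hat V\le kc^2$ when $\tau\ge t_-$. All remaining terms are therefore $O(c)$. The claim follows from $m=O(\sqrt{k\ln k})$. ∎

## 6 Using the total weight

Because the attribute is arbitrary, we can use the total weight by changing the attribute.

**Corollary 6.1.** *Suppose the ranks are $\kappa$-regular and $0\le h\le w$.*

1. *Let $L$ be either lower bound of Theorem 4.1, computed for $w-h$. Then $w(I)-L$ is a $(1-\delta)$-confidence upper bound on $H$.*
2. *Let $k>2m$. Let $\mathcal B$ be the set of $\beta\in[0,1]$ for which the interval of Theorem 5.2, computed for $h-\beta w$, contains zero. Then $H/w(I)\in\mathcal B$ with probability at least $1-2\delta$.*

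*Proof.* The attribute $w-h$ lies between $0$ and $w$, and has sum $w(I)-H$. For $\beta=H/w(I)$, the attribute $h-\beta w$ has sum zero and absolute value at most $w$. ∎

For subpopulation weight, the first bound uses the variance estimate of the complement, so it suits large subpopulations. The second gives a confidence set for selectivity without knowledge of $w(I)$. When $w(I)$ is known, it also gives one for $H$.

## 7 Conclusion

For nonnegative sums, the normal lower confidence bound from a bottom-$k$ sketch holds in finite samples after a correction of one item. The proof needs independent continuous ranks whose support starts at zero, and no special property of the exponential distribution. With independent sampling and bounded adjusted values, the upper bound also needs only a constant number of items at a fixed confidence level.

For PRI sketches and attributes between zero and the weight, the worst-case correction to the upper bound lies between orders $k^{1/4}$ and $(k\ln k)^{1/4}$. We have not closed this logarithmic gap. The example that forces the correction uses an attribute different from the weight, and we do not claim the same obstruction for subpopulation weight itself or for WS sketches.
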